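# The Linear Inequalities of Perfect Privacy for Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantity $g_0(X;Y)$ is the most information about $Y$ that a filter observing $Y$ can release while remaining exactly independent of $X$. We study its values on the subsets of $n$ independent pairs with finite but unrestricted alphabets. We find all homogeneous linear inequalities that relate these values, the entropies $H(Y_i)$ and $H(Y_i|X_i)$, and the non-private informations $D_{X_i}(Y_i)$. Three elementary families suffice: every vector that satisfies them is realized at scale $t$ with error $o(t)$. For i.i.d. pairs, the pointwise limits of the sequences $g_0(X^n;Y^n)/H(Y)$ are exactly the superadditive sequences with increments in $[0,1]$. Finally, $g_0$ can be arbitrarily large on any prescribed upward-closed family of nonempty subsets and arbitrarily small on all other subsets.

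## I. Introduction

Imagine a company that holds one record $Y_i$ for each of $n$ unrelated customers. Each record is correlated with a secret $X_i$, which the company does not see. The company wants to publish as much about the records as it can, provided that the publication is independent of the secrets. It may filter the records separately or pool a group of them. How much can pooling help, and how can the benefit depend on the group?

Asoodeh, Alajaji and Linder [1] measured the best utility for one pair by the rate-privacy function $g_\epsilon(X;Y)$, a dual form of the privacy funnel [2]. Building on Berger and Yeung [3], they observed that $g_0(X;Y)>0$ exactly when the posteriors $P_{X|Y}(\cdot|y)$ are linearly dependent; see also [4], [5]. They introduced the *non-private information* $D_X(Y)$ to measure the part of $Y$ that is unrelated to $X$, and asked when it equals $g_0(X;Y)$. Rassouli and Gündüz [6] answered this question, proved that $D_X(Y)\le g_0(X;Y)$, and expressed $g_0$ by a linear program. Equality in the upper bound $g_0(X;Y)\le H(Y|X)$ is studied by Coban, Shkel and Telatar [7].

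Both bounds are additive over independent pairs, while $g_0$ is superadditive, as follows from Li and El Gamal [8, Proposition 2]. One might hope to replace $D_X(Y)$ by a better additive quantity, or to find inequalities that restrict the gain from pooling. We determine how far linear inequalities can go. Three elementary facts hold:

1. Pooling disjoint groups loses nothing.
2. Adding customer $i$ to a group gains at most $H(Y_i|X_i)$.
3. Each pair satisfies $0\le D_X(Y)\le g_0(X;Y)$ and $H(Y|X)\le H(Y)$.

Our main result is that this list is complete for every $n$. Any numbers consistent with it occur, up to a large common scale and a vanishing relative error. The leakage is exactly zero throughout, and the alphabets in our examples grow with the scale.

The closest results in spirit concern other problems. For zero-error communication, Alon and Lubetzky constructed graphs whose rates jump at prescribed blocklengths [9], and channels for which prescribed coalitions have much larger capacity than all others [10]. Elkouss and Strelchuk [11] showed that the private information of quantum channels can remain strictly superadditive for any number of uses. Here all the values are prescribed at once, and they fill a polyhedral cone. By contrast, the corresponding cone for Shannon entropy is not polyhedral [12]. Our construction uses the coset coding of Ozarow and Wyner [13] and the Hoeffding decomposition [14].

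Section II sets up the problem and proves the elementary inequalities. Section III builds the sources. Section IV proves completeness and derives the results for i.i.d. blocks and prescribed coalitions.

## II. Problem Formulation and Elementary Inequalities

All alphabets are finite, logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A *filter* is a channel $P_{Z|Y}$, so that $X\to Y\to Z$. It is *perfectly private* if $Z$ is independent of $X$. Following [1], let

$$g_0(X;Y):=\max_{P_{Z|Y}:\ I(X;Z)=0} I(Y;Z).$$

By [1, Theorem 3], the non-private information is $D_X(Y)=H(Y|\Pi)$, where $\Pi=P_{X|Y}(\cdot|Y)$ is the random posterior.

For independent pairs $(X_i,Y_i)$, $i\in[n]$, write $X_S=(X_i)_{i\in S}$ and $Y_S=(Y_i)_{i\in S}$. For a vector $k\in\mathbb R^n$, write $k(S)=\sum_{i\in S}k_i$.

**Definition 1.** The *profile* of these pairs is the vector $(d,k,h,a)$ given by

$$d_i=D_{X_i}(Y_i),\qquad k_i=H(Y_i|X_i),\qquad h_i=H(Y_i),\qquad a(S)=g_0(X_S;Y_S).$$

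With the convention $a(\emptyset)=0$, let $\mathcal K_n$ be the cone of real vectors $(d,k,h,a)$ that satisfy

$$a(S\cup S')\ge a(S)+a(S')\quad\text{for disjoint } S,S', \tag{1}$$

$$a(S\cup\{i\})\le a(S)+k_i\quad\text{for } i\notin S, \tag{2}$$

$$0\le d_i\le a(\{i\}),\qquad k_i\le h_i. \tag{3}$$

**Lemma 1.** *Every profile belongs to $\mathcal K_n$.*

*Proof.* Running optimal filters for $S$ and $S'$ independently gives (1).

For (2), let $Z$ be perfectly private for $S\cup\{i\}$. The Markov condition and $I(X_i;Z)=0$ give

$$I(Y_S,Y_i;Z)=I(Y_S;Z|X_i)+I(Y_i;Z|X_i,Y_S).$$

Given $X_i=x$, the pair $(X_S,Y_S)$ keeps its law, and $Z$ is the output of a perfectly private filter for it. So the first term is at most $a(S)$. The second is at most $k_i$.

In (3), only $D_X(Y)\le g_0(X;Y)$ needs an argument, and this bound is due to [6]. The functional representation lemma [15] gives $Z$ independent of $\Pi$ such that $Y$ is a function of $(\Pi,Z)$. Generate this $Z$ from $Y$. Then $X\to\Pi\to Z$, so $Z$ is perfectly private, and $I(Y;Z)=I(Y;Z|\Pi)=H(Y|\Pi)$. ∎

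The next two lemmas are tools for building sources.

**Lemma 2.** *If $\Lambda$ is both a function of $X$ and a function of $Y$, then*

$$g_0(X;Y)=\sum_\lambda P_\Lambda(\lambda)\,g_0(P_{XY|\Lambda=\lambda}).$$

*Proof.* A perfectly private $Z$ is independent of $\Lambda$, so $I(Y;Z)=I(Y;Z|\Lambda)$. It remains perfectly private given each value of $\Lambda$. This proves the upper bound.

For the lower bound, choose an optimal filter for each $\lambda$ and release a list $(Z_\lambda)_\lambda$. The entry for the true value of $\Lambda$ comes from its filter. Every other entry is drawn independently from the output law of its filter. Given any value of $X$, the list has the product of these output laws. Hence it is perfectly private, and it attains the stated average. ∎

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be independent, and let $\mathcal U_i$ be a nonempty finite set of real mean-zero functions of $Y_i$. There are $X_i$ such that the pairs $(X_i,Y_i)$ are independent, $I(X_i;Y_i)\le1$, and the posterior of $X_i$ determines $(u(Y_i))_{u\in\mathcal U_i}$. Moreover, a filter of $Y_S$ is perfectly private if and only if*

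$$E\Big[\prod_{i\in A}u_i(Y_i)\,\Big|\,Z\Big]=0\quad\text{for all nonempty }A\subseteq S\text{ and all }u_i\in\mathcal U_i. \tag{4}$$

*Proof.* Choose $L$ larger than the absolute values of all the functions. Let $X_i$ consist of a uniformly chosen $u\in\mathcal U_i$, independent of $Y_i$, and a sign $\sigma\in\{\pm1\}$ with conditional probability $\frac12(1+\sigma u(Y_i)/L)$. The claims about $I(X_i;Y_i)$ and the posterior are immediate.

Each $X_i$ is uniform, because the functions have mean zero. For $x_S=(u_i,\sigma_i)_{i\in S}$ we therefore have

$$\frac{P(x_S|z)}{P(x_S)}=E\Big[\prod_{i\in S}\big(1+\sigma_iu_i(Y_i)/L\big)\,\Big|\,Z=z\Big].$$

This multilinear polynomial in the signs is identically 1 exactly when its nonconstant coefficients vanish. ∎

## III. Sources with Prescribed Utilities

Fix integers $k_i$ and $a(S)$ that satisfy (1), (2) and $0\le a(\{i\})<k_i$. Put

$$c(S):=k(S)-a(S).$$

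The function $a$ is nonnegative and nondecreasing by (1). The function $c$ is nondecreasing by (2), and $1\le c(S)\le k(S)$ for nonempty $S$.

We first choose linear constraints that force a filter for $S$ to withhold about $c(S)$ out of every $k(S)$ symbols. These constraints do not have the product form (4). We then use rare symbols to simulate them by constraints that do.

### A. Properties of Protected Sets

Fix an integer $m\ge1$ and consider the set of *cells*

$$\mathcal I=\{(i,j,l):\ i\in[n],\ j\in[m],\ l\in[k_i]\}.$$

The cell $(i,j,l)$ has *owner* $i$ and lies in *column* $j$. For $T\subseteq\mathcal I$, let $o(T)$ be its set of owners. Write $T_B$ for the cells of $T$ with owner in $B\subseteq[n]$, and $T_i=T_{\{i\}}$. A superscript $j$ restricts a set to column $j$.

**Definition 2.** A set $T$ is *free via $B$* if $T_B\ne\emptyset$ and, for every column $j$, either $T_B^j=\emptyset$ or $|T_B^j|>c(B)$. A nonempty set that is not free via any $B\subseteq[n]$ is *protected*.

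Let $Q=2^\tau\ge k([n])$ with $\tau$ an integer, and let $(W_e)_{e\in\mathcal I}$ be independent and uniform on $\mathbb F_Q$. For $w\in\mathbb F_Q^T$, define

$$v_{T,w}:=\prod_{e\in T}\big(Q\,1_{\{W_e=w_e\}}-1\big).$$

These functions span the Hoeffding component indexed by $T$. They have mean zero when $T\neq\emptyset$.

**Lemma 4.**

(a) *Every single cell is protected.*

(b) *If $T$ is protected and $T_A\ne\emptyset$, then $T_A$ is protected.*

(c) *For each nonempty $S$, there is a function $Z_0$ of $W_{\mathcal I_S}$ such that $H(Z_0)=m\,a(S)\,\tau$ and $E[v_{T,w}|Z_0]=0$ for all protected $T\subseteq\mathcal I_S$ and all $w$.*

*Proof.* Part (a) holds because $c(B)\ge1$ for nonempty $B$. For (b), if $T_A$ were free via $B$, then $T$ would be free via $A\cap B$, since $c(A\cap B)\le c(B)$.

For (c), take a Reed–Solomon code of length $k(S)$ and dimension $c(S)$. Let $Z_0$ list the cosets that contain the $m$ columns of $W_{\mathcal I_S}$. It has the stated entropy. Given $Z_0$, the columns are independent, and any $c(S)$ entries of one column are independent and uniform.

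A protected $T\subseteq\mathcal I_S$ is not free via $S$, so some column has $1\le|T^j|\le c(S)$. The factor of $v_{T,w}$ from that column has conditional mean zero. ∎

The converse rests on the following lemma, which will be applied to information densities. Put $b(S)=2^nk(S)$ if $a(S)>0$, and $b(S)=0$ otherwise. Note that $b(S)$ does not depend on $m$.

**Lemma 5.** *Let $f$ be a real function on the subsets of $\mathcal I_S$ such that $f(\emptyset)=0$ and*

$$f(T)\le f(U)+|T\setminus U|\quad\text{for }U\subseteq T, \tag{5}$$

$$f(T)\le\max_{U\subsetneq T}f(U)\quad\text{for protected }T. \tag{6}$$

*Then $f(\mathcal I_S)\le m\,a(S)+b(S)$.*

*Proof.* If $a(S)=0$, every $T\subseteq\mathcal I_S$ satisfies

$$|T_B^j|\le k(B\cap S)=c(B\cap S)\le c(B).$$

All nonempty subsets of $\mathcal I_S$ are then protected, and (6) gives $f\le0$.

For the general case, define a *marking* of $T$ to be a set $\mathcal M$ of pairs $(B,j)$ with $|T_B^j|\le c(B)$, no two of which share $B$ or $j$. Thus at most $2^n$ columns are marked. Put $A_j=o(T^j)\setminus B$ if $(B,j)\in\mathcal M$, and $A_j=o(T^j)$ if column $j$ is unmarked. Define

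$$\Gamma(T,\mathcal M)=\sum_{j=1}^m a(A_j)+2^n\,k(o(T)).$$

A marking of $T$ is also a marking of any $U\subseteq T$, and $\Gamma(U,\mathcal M)\le\Gamma(T,\mathcal M)$.

We prove by induction on $|T|$ that $f(T)\le\Gamma(T,\mathcal M)$ for every marking. Taking $T=\mathcal I_S$ and $\mathcal M=\emptyset$ then gives the lemma. The claim is clear for $T=\emptyset$. For protected $T$, it follows from (6) and the induction hypothesis.

Suppose that $T$ is free via $B$. If $(B,j)\in\mathcal M$ for some $j$, then $|T_B^j|\le c(B)$ forces $T_B^j=\emptyset$. Removing this mark does not change $\Gamma$. We may therefore assume that $B$ does not occur in $\mathcal M$.

*Case 1: some unmarked column $j$ has $T_B^j\neq\emptyset$.* Delete $s=|T_B^j|-c(B)\ge1$ cells of $T_B^j$ to obtain $U$. Then $\mathcal M'=\mathcal M\cup\{(B,j)\}$ is a marking of $U$. With $A=o(T^j)\cap B$, monotonicity of $c$ and (1) give

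$$s\le k(A)-c(A)=a(A)\le a(o(T^j))-a(o(T^j)\setminus B).$$

Hence $\Gamma(U,\mathcal M')+s\le\Gamma(T,\mathcal M)$. Now apply (5) and the induction hypothesis.

*Case 2: $T_B$ lies in marked columns.* Then $1\le|T_B|\le2^nk(o(T_B))$. Passing to $U=T\setminus T_B$ lowers the second term of $\Gamma$ by $2^nk(o(T_B))$ and does not raise the first. Again (5) and the induction hypothesis apply. ∎

### B. Separating Constraints by Rare Symbols

Each protected set will receive its own random multiplier, which equals 1 with high probability. Products of copies of one multiplier will be essentially nonnegative, so a filter cannot cancel them. Products that mix different multipliers will be exactly cancellable.

**Lemma 6.** *Fix $n,R\ge1$. For every sufficiently large integer $\tau$, there is a random vector $\xi=(\xi(1),\dots,\xi(R))$ with $2R+2$ possible values, whose entries are bounded in absolute value by $K=\tau^{n^R+1}$. It equals the all-one vector $\mathbf 1$ with probability $1-O(1/\tau)$, and independent copies $\xi_1,\dots,\xi_n$ have the following properties.*

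(a) *For all $r\in[R]$ and $A\subseteq[n]$,*

$$E\Big[\Big(1-\prod_{i\in A}\xi_i(r)\Big)^+\Big]=O(1/\tau).$$

(b) *There is a function $q=q(\xi_1,\dots,\xi_n)\in[0,1]$ with $E[q]=1-O(1/\tau)$ such that*

$$E\Big[q\prod_{i\in A}\xi_i(r_i)\Big]=0$$

*whenever the indices $r_i$, $i\in A$, are not all equal.*

*The implied constants depend only on $n$ and $R$.*

*Proof.* Put $M_r=\tau^{n^r}$ and $\gamma_r=\tau^{-1}M_r^{-(n-1)}$, so that $M_{r+1}=M_r^n$ and $K=\tau M_R$. With $\mathbf e_r$ the standard basis vectors, set

$$P(\xi=0)=\frac1\tau,\qquad P(\xi=K\mathbf e_r)=\frac{M_r}K,\qquad P(\xi=-K\mathbf e_r)=\frac{\gamma_r}K.$$

Give the remaining probability $p\ge1-(2R+1)/\tau$ to $\mathbf 1$.

For (a), let $\Phi=\prod_{i\in A}\xi_i(r)$, and let $\Phi^-$ be its negative part. We have $(1-\Phi)^+\le1_{\{\Phi\ne1\}}+\Phi^-$ and $P(\Phi\neq1)\le n(1-p)$. A negative product has a negative factor. Since $E[\xi(r)^-]=\gamma_r$ and $E|\xi(r)|\le3M_r$,

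$$E[\Phi^-]\le n\gamma_r(3M_r)^{n-1}=n3^{n-1}/\tau.$$

For (b), encode a product by a word $\alpha\in\{0,\dots,R\}^n$, writing $\xi^\alpha=\prod_{i:\alpha_i\ne0}\xi_i(\alpha_i)$. Let $|\alpha|$ be the number of nonzero entries. Call $\alpha$ *mixed* if two nonzero entries differ.

To each mixed $\alpha$ we assign an outcome $\omega_\alpha$ of $(\xi_1,\dots,\xi_n)$. Let $r$ be the smallest nonzero entry of $\alpha$, and put $-K\mathbf e_r$ at the first position where it occurs. Put $K\mathbf e_{\alpha_i}$ at every other nonzero position $i$, and put $0$ elsewhere. These outcomes are distinct. Some entry of $\alpha$ exceeds $r$, so

$$K^{|\alpha|}P(\omega_\alpha)\ge\tau^{-(n-2)}\gamma_rM_{r+1}=\tau^{-(n-1)}M_r\ge\tau\ge2. \tag{7}$$

Set $q(\mathbf 1,\dots,\mathbf 1)=1$ and

$$q(\omega_\alpha)=\frac{x_\alpha}{K^{|\alpha|}P(\omega_\alpha)},$$

with $q=0$ at all other outcomes. By (7), any choice of $x_\alpha\in[0,2]$ gives $0\le q\le1$ and $E[q]\ge p^n$.

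Write $\beta\prec\alpha$ if $\beta\ne\alpha$ is obtained from $\alpha$ by setting some entries to zero. At $\omega_\alpha$, the product $\xi^\beta$ equals $-K^{|\beta|}$ if $\beta=\alpha$, equals $\pm K^{|\beta|}$ if $\beta\prec\alpha$, and vanishes otherwise. For mixed $\beta$, therefore,

$$E[q\,\xi^\beta]=p^n-x_\beta+\sum_{\alpha\succ\beta}\pm\,x_\alpha K^{|\beta|-|\alpha|}.$$

Choose the $x_\beta$ in decreasing order of $|\beta|$ so that these expressions vanish. If the earlier choices lie in $[0,2]$, then $|x_\beta-p^n|\le2(R+1)^n/K$. Thus $x_\beta\in[0,2]$ when $\tau$ is large. ∎

### C. Calculation of $g_0$

Apply Lemma 6 with one coordinate $\xi(T)$ for each protected set $T$, and take the $\xi_i$ independent of $W$. Define

$$Y_i=(\xi_i,W_{\mathcal I_i}),\qquad \mathcal U_i=\big\{\xi_i(T)\,v_{T_i,w}:\ T\text{ protected},\ T_i\ne\emptyset,\ w\in\mathbb F_Q^{T_i}\big\}.$$

These functions have mean zero, and $\mathcal U_i$ is nonempty by Lemma 4(a). Let $X_i$ be given by Lemma 3.

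**Lemma 7.** *With $n,k,a,m$ fixed and $\tau\to\infty$, both $H(Y_i)$ and $H(Y_i|X_i)$ equal $mk_i\tau+O(1)$, and $D_{X_i}(Y_i)=O(1)$. For every nonempty $S$,*

$$m\,a(S)\,\tau-O(1)\ \le\ g_0(X_S;Y_S)\ \le\ \big(m\,a(S)+b(S)\big)\tau+O(\log\tau). \tag{8}$$

*Proof.* The number $R$ of protected sets does not depend on $\tau$, so $H(\xi_i)=O(1)$. Together with $I(X_i;Y_i)\le1$, this gives the two entropies. Given $\xi_i=\mathbf 1$, the posterior of $X_i$ determines $W_{\mathcal I_i}$, by Lemmas 3 and 4(a). Hence

$$D_{X_i}(Y_i)\le H(\xi_i)+P(\xi_i\ne\mathbf 1)\,mk_i\tau=O(1).$$

*Lower bound.* Let $Z_0$ be as in Lemma 4(c), and let $q_S=E[q|\xi_S]$. The filter releases $Z_0$ with probability $q_S$, and an erasure symbol otherwise.

To check (4), fix a nonempty $A\subseteq S$ and functions $u_i\in\mathcal U_i$. Write $u_i=\xi_i(T^{(i)})\,v_i$, where $v_i$ is the factor that depends on $W$. For each value $z$ of $Z_0$, independence of $\xi_1,\dots,\xi_n$ from $W$ gives

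$$E\Big[1_{\{Z=z\}}\prod_{i\in A}u_i\Big]=E\Big[q\prod_{i\in A}\xi_i(T^{(i)})\Big]\;E\Big[1_{\{Z_0=z\}}\prod_{i\in A}v_i\Big].$$

If the sets $T^{(i)}$ are not all equal, the first factor vanishes by Lemma 6(b). If they all equal $T$, then $\prod_{i\in A}v_i=v_{T_A,w}$ for some $w$, and the second factor vanishes by Lemma 4(b) and (c). The same expectation vanishes for the erasure symbol, because $E[\prod_{i\in A}u_i]=0$.

The filter is thus perfectly private. Erasure is independent of $W$, so

$$I(Y_S;Z)\ge I(W_{\mathcal I_S};Z)=E[q]\,H(Z_0)=m\,a(S)\,\tau-O(1).$$

*Upper bound.* Let $Z$ come from any perfectly private filter of $Y_S$. For a value $(w,z)$ of $(W_{\mathcal I_S},Z)$ with positive probability, and for $T\subseteq\mathcal I_S$, put

$$\rho_T=Q^{|T|}P(W_T=w_T|Z=z).$$

Then $\rho_T>0$, $\rho_\emptyset=1$, and

$$\rho_T\le Q^{|T\setminus U|}\rho_U\quad\text{for }U\subseteq T. \tag{9}$$

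For protected $T\subseteq\mathcal I_S$, let $\Phi_T=\prod_{i\in o(T)}\xi_i(T)$. Condition (4) gives $E[\Phi_T\,v_{T,w_T}|Z=z]=0$. Expanding the product that defines $v_{T,w_T}$ yields

$$\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\rho_U\,E[\Phi_T|W_U=w_U,Z=z]=0. \tag{10}$$

Call $(w,z)$ *good* if $E[\Phi_T|W_T=w_T,Z=z]\ge\frac12$ for every protected $T\subseteq\mathcal I_S$. Markov's inequality and Lemma 6(a) give

$$P\big(E[\Phi_T|W_T,Z]<\tfrac12\big)\le2E[(1-\Phi_T)^+]=O(1/\tau).$$

There are at most $R$ such sets. So $(W_{\mathcal I_S},Z)$ is good with probability $1-O(1/\tau)$, uniformly over the filter.

Fix a good $(w,z)$ and put $\kappa=2^{|\mathcal I|+1}K^n$. Isolating the term $U=T$ in (10) and using $|\Phi_T|\le K^n$ gives

$$\rho_T\le\kappa\max_{U\subsetneq T}\rho_U\quad\text{for protected }T. \tag{11}$$

By (9) and (11), the function

$$f(T)=\frac{\log\rho_T-|T|\log\kappa}{\tau}$$

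satisfies the hypotheses of Lemma 5. Consequently

$$\log\rho_{\mathcal I_S}\le\big(m\,a(S)+b(S)\big)\tau+|\mathcal I|\log\kappa,$$

and the last term is $O(\log\tau)$.

At all other values, $\log\rho_{\mathcal I_S}\le|\mathcal I|\tau$, so they contribute at most $O(1)$ to $I(W_{\mathcal I_S};Z)=E[\log\rho_{\mathcal I_S}]$. Finally, $I(Y_S;Z)\le I(W_{\mathcal I_S};Z)+H(\xi_S)$, which proves (8). ∎

## IV. Separate vs. Joint Filtering

### A. Completeness of the Inequalities

**Theorem 1.** *Fix $n\ge1$. A vector $\mathbf p=(d,k,h,a)$ belongs to $\mathcal K_n$ if and only if there are $n$ independent finite pairs, depending on $t$, whose profile is $t\mathbf p+o(t)$ as $t\to\infty$.*

*Consequently, every homogeneous linear inequality valid for all profiles is a nonnegative combination of (1)–(3). This remains true if the inequality is only required to hold up to an additive constant.*

*Proof.* Call $\mathbf p$ *attainable* if, for every $\epsilon>0$ and all sufficiently large $t$, some profile is within $\epsilon t$ of $t\mathbf p$ in every coordinate. This is equivalent to the condition in the theorem. The attainable set is closed and invariant under positive scaling. By Lemma 1, it lies in $\mathcal K_n$.

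First let $\mathbf p=(0,k,k,a)\in\mathcal K_n$ be integral with $k_i>a(\{i\})$ for all $i$. Choose $m$ such that $2^nk([n])/m<\epsilon/2$, and take $\tau=\lfloor t/m\rfloor$. Lemma 7 shows that $\mathbf p$ is attainable.

The vectors $(0,k,k,a)\in\mathcal K_n$ form a rational polyhedral cone, so rational points are dense in it. Increasing the $k_i$ preserves membership. Scaling and closure therefore show that all these vectors are attainable.

Now take any $(d,k,h,a)\in\mathcal K_n$. Put $k'=k-d$ and $a'(S)=a(S)-d(S)$. The vector $(0,k',k',a')$ satisfies (1)–(3), so it is attained by some pairs $(X_i',Y_i')$. Let $N_i$ and $V_i$ be fresh uniform strings of $\lfloor td_i\rfloor$ and $\lfloor t(h_i-k_i)\rfloor$ bits, and set

$$X_i=(X_i',V_i),\qquad Y_i=(Y_i',V_i,N_i).$$

Apply (1) and (2) with $(V_i,V_i)$ and $(\text{constant},N_i)$ regarded as further independent pairs. The first leaves $g_0$ unchanged, and the second adds exactly $H(N_i)$. Thus $g_0(X_S;Y_S)=ta(S)+o(t)$.

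The new posterior carries exactly the old posterior and $V_i$. So both the non-private information and the conditional entropy increase by $H(N_i)$, while the entropy increases by $H(N_i)+H(V_i)$. The profile is therefore $t\mathbf p+o(t)$.

Finally, apply a valid inequality to these profiles, divide by $t$, and let $t\to\infty$. Any additive constant disappears, and the inequality holds on all of $\mathcal K_n$. Farkas' lemma completes the proof. ∎

*Remark 1.* The utilities in Theorem 1 can be achieved by deterministic filters, the class also considered in [1]. All probabilities and all values of $q$ in Lemma 6 are integer multiples of a fixed power of $1/\tau$, and so are the values of $q_S$. Appending to each $Y_i$ an independent uniform variable with $O(\log\tau)$ bits of entropy therefore supplies the erasure decision. This changes the profile by $O(\log\tau)$.

### B. The Multi-letter Sequence

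Let $(X^n,Y^n)$ consist of $n$ i.i.d. copies of one pair. Each observation has its own secret here, whereas the observations in [1, Section III] share one.

**Theorem 2.** *Let $a_0=0,a_1,a_2,\dots$ be real numbers. There are finite pairs $(X_\nu,Y_\nu)$ with $H(Y_\nu)>0$ and*

$$\lim_{\nu\to\infty}\frac{g_0(X_\nu^n;Y_\nu^n)}{H(Y_\nu)}=a_n\quad\text{for every fixed }n\ge1$$

*if and only if, for all $n,n'\ge0$,*

$$a_{n+n'}\ge a_n+a_{n'}\qquad\text{and}\qquad 0\le a_{n+1}-a_n\le1.$$

*Proof.* Necessity follows from Lemma 1. For sufficiency, it is enough to approximate $a_1,\dots,a_L$ arbitrarily well for each $L$.

Apply Theorem 1 to $N\ge L$ pairs with $d_i=0$, $k_i=h_i=1$ and $a(S)=a_{|S|}$. Let $\Lambda$ be independent of these pairs and uniform on $[N]$, and put

$$X=(\Lambda,X_\Lambda),\qquad Y=(\Lambda,Y_\Lambda).$$

For fixed $N$, we have $H(Y)=t+o(t)$.

Let $n\le L$. By Lemma 2, $g_0(X^n;Y^n)$ is the average of its conditional values given the $n$ labels. When the labels are distinct, the conditional value is $ta_n+o(t)$. Otherwise it lies between $0$ and $nt+o(t)$, and this happens with probability at most $L^2/N$. Since $0\le a_n\le n$,

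$$\limsup_{t\to\infty}\left|\frac{g_0(X^n;Y^n)}{H(Y)}-a_n\right|\le\frac{L^3}{N}.$$

Choose $N$ large and then $t$ large. ∎

**Example 1.** Take $a_n=(n-\ell)^+$ with $\ell\ge1$. Blocks of at most $\ell$ letters release a negligible fraction of $H(Y)$. Each further letter, up to any fixed blocklength, adds almost its whole entropy.

This limits every additive improvement of $D_X(Y)$. Suppose that $F$ is additive over independent pairs and $F\le g_0$. On these sources, $F(X^n;Y^n)\le n\,g_0(X;Y)=o(H(Y))$, so

$$g_0(X^n;Y^n)-F(X^n;Y^n)\ge\big(1-\ell/n-o(1)\big)H(Y^n).$$

Since $n$ is arbitrary, the worst-case error of $F$, relative to the entropy of the data, is no better than that of the lower bound zero.

**Example 2.** Take $a_n=\lfloor n/\ell\rfloor$. The normalized utility per letter falls from $1/\ell$ at blocklength $\ell$ to $1/(2\ell-1)$ at blocklength $2\ell-1$. No larger relative drop from blocklength $\ell$ is possible, since (1) gives $g_0(X^n;Y^n)\ge\lfloor n/\ell\rfloor\,g_0(X^\ell;Y^\ell)$.

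### C. Prescribed Coalitions

Tensor products of linearly independent families are linearly independent. The criterion of [1] therefore shows that if every $g_0(X_i;Y_i)$ is zero, then every $g_0(X_S;Y_S)$ is zero. In particular, the error term in Theorem 1 cannot be omitted.

The next theorem shows that this implication has no approximate version that is uniform in the alphabets. Its bounds are in bits, without normalization.

**Theorem 3.** *Let $\mathcal A$ be a family of nonempty subsets of $[n]$ that is closed under taking supersets. For every $\epsilon>0$, there are $n$ independent finite pairs such that*

$$g_0(X_S;Y_S)\ge1/\epsilon\ \text{ for }S\in\mathcal A,\qquad g_0(X_S;Y_S)\le\epsilon\ \text{ for }S\notin\mathcal A.$$

*Proof.* Let $a(S)$ be the largest number of disjoint members of $\mathcal A$ contained in $S$. This function is superadditive, has increments at most 1, and is positive exactly on $\mathcal A$. Apply Lemma 7 with $k_i=2$ and $m=1$. The resulting pairs $(X_i',Y_i')$ satisfy $g_0(X_S';Y_S')\ge\tau-O(1)$ for $S\in\mathcal A$. For $S\notin\mathcal A$ we have $b(S)=0$, so $g_0(X_S';Y_S')=O(\log\tau)$.

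Independently for each $i$, keep the pair with probability $\pi=\tau^{-1/(2n)}$, and otherwise replace both coordinates by a new symbol. Call the result $(X_i,Y_i)$. Lemma 2 gives

$$g_0(X_S;Y_S)=\sum_{\emptyset\ne A\subseteq S}\pi^{|A|}(1-\pi)^{|S\setminus A|}\,g_0(X_A';Y_A').$$

If $S\notin\mathcal A$, no subset of $S$ belongs to $\mathcal A$, and the sum is $O(\pi\log\tau)\to0$. If $S\in\mathcal A$, the term $A=S$ is at least $\pi^n(\tau-O(1))\to\infty$. ∎

Our proof of Theorem 1 fixes $m$ before letting $\tau$ grow, and its constants increase rapidly with $m$. Can the error $o(t)$ be reduced to $O(\log t)$, or to a constant depending only on $n$?

## V. Conclusion

For independent pairs on finite but unrestricted alphabets, (1)–(3) generate all homogeneous linear inequalities among the group utilities $g_0(X_S;Y_S)$ and the quantities $D_{X_i}(Y_i)$, $H(Y_i|X_i)$ and $H(Y_i)$. The same construction determines the pointwise limits of the normalized multi-letter sequence. It also shows that no additive lower bound on $g_0$ has a nontrivial worst-case guarantee relative to $H(Y)$. Any stronger linear inequality among these quantities must restrict the sources, for example by bounding their alphabets.
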